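# Global Coverage from Low-Fidelity Deployments: Lloyd's Controller with Small Noise Is Near-Optimal in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-robot team is often deployed using a low-fidelity map and then corrected by Lloyd's algorithm as better data arrive. Existing guarantees for this correction concern centroidal Voronoi configurations, which can be far from optimal. We prove that small actuation noise makes the continuous-time Lloyd controller globally near-optimal. The environment is any convex body of dimension $d\ge2$, and the sensory function is any measurable function between two positive constants. For a fixed small noise level $\theta$, a team of $N$ agents is within a factor $1+O(\theta\log(1/\theta))$ of the global optimum, with probability at least $1-e^{-N}$, at each time after $K_\theta N\log N$. Here the team starts from an optimal deployment for any other map obeying the same bounds. From an arbitrary start, time $K_\theta N^{1+2/d}\log N$ suffices. The constant $K_\theta=\exp(\theta^{-O(1)})$ does not depend on $N$. In the plane, the first bound is optimal in $N$ up to the logarithm. We also prove a time-averaged guarantee for a discrete random-step rule, and a guarantee for sensory functions learned from multi-fidelity data.

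## I. Introduction

Teams of sensing robots usually receive their information in stages. A satellite image may indicate where to place a fleet of surface vehicles, and water samples may later show that the image was biased. The team must then correct both its estimate and its deployment. The second task is a nonconvex problem in the positions of all $N$ agents. This paper asks whether simple local motion can solve it globally.

Agents performing *coverage* [2] minimize the mean squared distance to the nearest agent, weighted by a sensory function $\phi$. The standard controller follows Lloyd [3] and moves each agent toward the centroid of its Voronoi cell. McDonald, Wei and Srivastava [1], building on [4], combine this controller with a multi-fidelity Gaussian process in the algorithms SMLC and DMLC. They prove that the estimate of $\phi$ is consistent, and they measure performance by deviation from a centroidal configuration. The regret bounds in [5], [6] use benchmarks of the same kind. Analyses that compare against the global optimum assume that the controller finds it [7], [8].

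That assumption is substantial. For constant $\phi$, a row of $N$ equally spaced agents along the midline of a square is centroidal, and its loss exceeds the optimum by a factor of order $N$. Convergence theory for Lloyd's method gives critical points [9], or treats a continuum limit near the hexagonal lattice [10]. Global guarantees are available for methods that relocate or exchange agents: a constant factor for distributed local search [11], and $1+\varepsilon$ for centralized multi-swap search [12], [13]. Adding noise to Lloyd's method was proposed in [14], and log-linear learning [15] plays a similar role in multi-agent control. However, general bounds for such dynamics, for example [16], grow exponentially with the number of variables, which here is $dN$.

We show that the time needed to reach a *near-optimal loss* grows almost linearly in $N$. For sensory functions bounded above and below on a convex domain, the contributions are as follows.

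1. Lloyd's controller with a fixed small noise reaches a factor $1+\varepsilon$ of the global optimum in time $O_\varepsilon(N\log N)$ from a low-fidelity deployment, and in time polynomial in $N$ from any start. A discrete rule modeled on the learning steps of SMLC does the same in a time-averaged sense (Theorem 1 and Proposition 8).
2. The guarantee persists when $\phi$ is learned, with a required accuracy that does not depend on $N$ (Corollary 9).
3. At every small noise level, the noisy Lloyd controller needs time at least of order $N^{2/d}$ to remove a bias (Proposition 10).

The proof does not show that the dynamics mixes, and it uses no knowledge of the shape of optimal configurations. It shows that a law which is nearly stationary must be nearly optimal. This strategy goes back to Holley [17] and to the block estimates of Guo, Papanicolaou and Varadhan [18], and was developed for optimization in [19]. The comparison with an optimum block by block is related to [12], [13], and the last step is the spectral profile method [20]. The difficulties specific to coverage are that agents move only locally, their number is conserved, and they can form large holes or tight clusters. Two facts overcome these difficulties: inserting an agent never increases the loss, and in every configuration half of the agents are individually cheap to remove.

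Section II formulates the problem. Section III presents and analyzes the two controllers. Section IV applies the analysis to multi-fidelity coverage, and Section V concludes.

## II. Preliminaries & Problem Formulation

### A. Coverage Problem and Lloyd's Controller

Let $\mathcal D\subset\mathbb R^d$, $d\ge2$, be compact and convex with volume one. Fix $0<a\le b$. A sensory function is *admissible* if it is measurable and takes values in $[a,b]$. For $N\ge2$ agents at $\eta=(\eta_1,\dots,\eta_N)\in\mathcal D^N$, define

$$\mathcal L_\phi(\eta)=\int_{\mathcal D}\min_i|q-\eta_i|^2\phi(q)\,dq,\qquad \mathcal L_\phi^*=\min_\eta\mathcal L_\phi(\eta).$$

Let $m_i$ and $c_i$ be the $\phi$-mass and centroid of the Voronoi cell of agent $i$. When the agents are distinct, $\nabla_i\mathcal L_\phi=2m_i(\eta_i-c_i)$ [2]. By Lloyd's controller we mean the corresponding gradient flow. The natural spacing between agents is $h=N^{-1/d}$.

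Constants $c,C>0$ depend only on $\mathcal D,a,b$. Unnumbered constants may change from line to line.

### B. Low-Fidelity Deployments

A *low-fidelity deployment* is a minimizer of $\mathcal L_{\phi_\ell}$ for some admissible map $\phi_\ell$. We do not assume that $\phi_\ell$ is close to $\phi$.

For a general initial configuration $\eta^0$, let $k(\eta^0)$ be the largest number of agents in a ball of radius $h$, and set

$$\Lambda=\frac{\mathcal L_\phi(\eta^0)}{\mathcal L_\phi^*}+\log k(\eta^0).$$

Since $\mathcal L^*_\phi\ge ch^2$, every configuration has $\Lambda\le CN^{2/d}$. Proposition 8 shows that low-fidelity deployments have $\Lambda\le C$. The objective is to drive $\mathcal L_\phi/\mathcal L_\phi^*$ close to one by local motion.

## III. Algorithm Design and Analysis

Both controllers have a noise level $\theta>0$. Both begin with one random step: each agent independently moves to a uniform point of $B(\eta_i^0,h)\cap\mathcal D$.

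### A. Noisy Lloyd Coverage (NLC)

After the initial step, the agents follow

$$d\eta_i=2Nm_i\,(c_i-\eta_i)\,dt+h\sqrt{2\theta}\,dB_i ,$$

with independent Brownian motions $B_i$ and normal reflection at $\partial\mathcal D$. The gain $2Nm_i$ is of order one on average, so a unit of time is comparable to one Lloyd iteration. Each agent needs only its own Voronoi cell and the values of $\phi$ on it.

### B. Random-Step Coverage (RSC)

In SMLC, an agent occasionally leaves its centroid to take a sample. The next partition is computed from the centroids, so the excursion affects the deployment only through the estimate. RSC instead lets the agent keep its new position.

Each agent has a Poisson clock of rate one. When the clock rings, the agent proposes a uniform point in the ball of radius $h$ around itself. A proposal outside $\mathcal D$ is rejected. Otherwise it is accepted with probability

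$$\min\bigl\{1,\exp\bigl(-N^{1+2/d}\,\Delta\mathcal L_\phi/\theta\bigr)\bigr\},$$

where $\Delta\mathcal L_\phi$ is the resulting change of loss. This is the Metropolis rule. The change is an integral over the agent's old and new cells only.

### C. Analysis of NLC and RSC

**Theorem 1 (Global Near-Optimality).** *There are $\theta_0,C>0$, depending only on $\mathcal D,a,b$, with the following property. Let $\phi$ be admissible, $N\ge2$, $\eta^0\in\mathcal D^N$ and $0<\theta\le\theta_0$. Put*

$$\varepsilon_\theta=C\theta\log(1/\theta),\qquad T=\exp(\theta^{-C})\,\Lambda\,N\log N .$$

*(i) Under NLC, for every $t\ge T$,*

$$\Pr\bigl(\mathcal L_\phi(\eta(t))>(1+\varepsilon_\theta)\mathcal L^*_\phi\bigr)\le e^{-N}.$$

*(ii) Under RSC, for every $t\ge T$,*

$$\frac1t\int_0^t\Pr\bigl(\mathcal L_\phi(\eta(s))>(1+\varepsilon_\theta)\mathcal L^*_\phi\bigr)\,ds\le2\theta .$$

The rest of this section proves the theorem.

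#### 1) Rescaling and geometry

Put $\Omega=h^{-1}\mathcal D$, which has volume $N$, and $w(x)=\phi(hx)$. Positions are now taken in $\Omega$. For a nonempty finite configuration $\xi$, let $R_\xi(x)$ be the distance from $x$ to $\xi$, and let

$$H(\xi)=\int_\Omega wR_\xi^2 .$$

On $N$-point configurations, $H=N^{1+2/d}\mathcal L_\phi$. Let $H^*$ be its minimum there. Write $\beta=1/\theta$, and assume throughout that $\beta$ exceeds a large constant.

Shrinking $\Omega$ toward $x$ shows that

$$|B(x,r)\cap\Omega|\ge cr^d\qquad(x\in\Omega,\ r\le\operatorname{diam}\Omega).\tag{1}$$

For $\sigma\le\operatorname{diam}\Omega$, call a maximal $\sigma/2$-separated subset of $\Omega$ a *$\sigma$-net*, and call its Voronoi partition a *$\sigma$-partition*. The cells are convex, with diameter at most $\sigma$ and volume between $c\sigma^d$ and $\sigma^d$.

Nets give $H^*\le CN$. Also $H^*\ge cN$, because $N$ balls of a small constant radius cover at most half of $\Omega$. Minkowski's inequality gives

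$$R_{\xi'}\le R_\xi+\sigma\quad\Longrightarrow\quad \sqrt{H(\xi')}\le\sqrt{H(\xi)}+\sigma\sqrt{bN}.\tag{2}$$

Let $\pi=Z^{-1}e^{-\beta H}d\eta$ be the Gibbs probability measure on $\Omega^N$. In a $\beta^{-1}$-partition, choose $N$ cells that together contain an optimal configuration. A uniformly random configuration occupies all of them with probability at least $N!\,(c\beta^{-d}/N)^N\ge\beta^{-CN}$. In that case $H\le H^*+CN/\beta$, by (2). Hence

$$\beta^{-CN}\le \frac{Ze^{\beta H^*}}{N^N}\le1,\qquad \pi(H>H^*+s)\le\beta^{CN}e^{-\beta s}.\tag{3}$$

The *gain* from inserting $x$ into $\xi$ is $G(x,\xi)=H(\xi)-H(x,\xi)$. Integrating over the ball of radius $R_\xi(x)/4$ about $x$ gives

$$G(x,\xi)\ge c_*R_\xi(x)^{d+2}\ge0\tag{4}$$

for a constant $c_*>0$. Let $\eta^{(i)}$ be $\eta$ with agent $i$ deleted. The *removal cost* of agent $i$ is $G_i=G(\eta_i,\eta^{(i)})$.

**Lemma 2 (Half of the Agents Are Cheap).** *There is a constant $\gamma$ such that, in every configuration of $k\ge\max(2,N/2)$ points of $\Omega$, at least $k/2$ points have removal cost at most $\gamma$.*

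*Proof.* Let $m_i,c_i$ be the masses and centroids for the weight $w$, with ties between cells broken by index. Set $c_i=\eta_i$ if $m_i=0$. Cells are convex, so $|c_j-\eta_j|\le|c_j-\eta_i|$ for all $i,j$.

Put $z_i=(c_i+\eta_i)/2\in\Omega$, as in Minty's parametrization of monotone maps. Handing cell $i$ to agent $j\ne i$ shows that

$$G_i\le m_i\bigl(|c_i-\eta_j|^2-|c_i-\eta_i|^2\bigr)\le2m_i(c_i-c_j)\cdot(\eta_i-\eta_j)\le2m_i|z_i-z_j|^2 .$$

The middle inequality adds the nonnegative quantity $m_i(|c_j-\eta_i|^2-|c_j-\eta_j|^2)$.

Since $\sum_i m_i\le2bk$, at most $k/4$ indices have $m_i>8b$. By (1), for a large constant $r$, at most $N/8\le k/4$ of the points $z_i$ have no other $z_j$ within distance $r$. Every remaining index has $G_i\le16br^2=:\gamma$. ∎

For $u\in L^2(\Omega)$, let $\bar u$ be its mean, and let $u_x$ be its mean on $B_x=B(x,1)\cap\Omega$. Define

$$Q(u)=\iint_{x,y\in\Omega,\ |x-y|\le1}(u(x)-u(y))^2\,dx\,dy .$$

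Integration along segments gives $Q(u)\le C\int_\Omega|\nabla u|^2$ for $u\in W^{1,2}(\Omega)$.

**Lemma 3 (One-Agent Estimates).** *For all $u\in L^2(\Omega)$ and $x\in\Omega$,*

$$\|u-\bar u\|_2^2\le CN\,Q(u),\qquad |u_x-\bar u|^2\le C(\log N)\,Q(u).$$

*Proof.* Let $v(x)$ be the average of $u$ over $\Omega$ with weight $(1-|x-y|)_+$. By (1), the normalized weight and its $x$-gradient are bounded. They have integrals $1$ and $0$, respectively. Therefore

$$|v(x)-u(x)|^2+|\nabla v(x)|^2\le C\int_{B_x}(u(y)-u(x))^2dy,$$

and so $\|v-u\|_2^2+\|\nabla v\|_2^2\le CQ(u)$. It suffices to prove both bounds for $v$, with $\|\nabla v\|_2^2$ in place of $Q(u)$.

On the convex set $\Omega$ one has [21, (7.45) and Lemma 7.16]

$$\|v-\bar v\|_2^2\le CN^{2/d}\|\nabla v\|_2^2,\qquad |v(y)-\bar v|\le C\int_\Omega|y-z|^{1-d}|\nabla v(z)|\,dz .$$

The first inequality gives the first bound. Averaging the second over $y\in B_x$ replaces its kernel by at most $C(1+|x-z|)^{1-d}$. This kernel has squared $L^2(\Omega)$ norm at most $C\log N$, and Cauchy–Schwarz gives the second bound. ∎

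#### 2) Nearly stationary laws

Let $g\ge0$ be a function on $\Omega^N$ that is symmetric under permutations of the agents. Normalize it so that $p=g^2e^{-\beta H}$ is a probability density, and call the resulting law $P$. For $\xi\in\Omega^{N-1}$, define

$$u^\xi=g(\cdot,\xi),\qquad \nu(d\xi)=e^{-\beta H(\xi)}d\xi,\qquad \mathcal E(g)=N\int Q(u^\xi)\,\nu(d\xi).$$

Thus $P(dx,d\xi)=u^\xi(x)^2e^{\beta G(x,\xi)}\,dx\,\nu(d\xi)$.

The form $\mathcal E$ omits the factor $e^{\beta G}\ge1$. It is therefore dominated by the Dirichlet forms of both controllers, while treating the moving agent as a free particle. By (4) and Lemma 3,

$$\int N(\bar u^\xi)^2\,d\nu\le1,\qquad \int\|u^\xi-\bar u^\xi\|_2^2\,d\nu\le C\mathcal E(g).\tag{5}$$

We first show that a small value of $\mathcal E(g)$ excludes holes and clusters.

**Lemma 4 (Holes).** *There is a constant $A$ such that the event $\mathcal H=\{\int_\Omega R_\eta^{d+2}\le AN\}$ satisfies*

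$$P(\mathcal H^c)\le Ce^{-\beta}+Ce^{\beta\gamma}\,\mathcal E(g)\log N .$$

*Proof.* Define $A$ by $c_*(2^{-d-2}A-1)=\gamma+1$. Let $\mathcal B$ be the set of $\xi\in\Omega^{N-1}$ with $\int R_\xi^{d+2}>AN$. Deleting an agent can only increase distances. Symmetry and Lemma 2 therefore give

$$P(\mathcal H^c)\le2P(\mathcal H^c,\ G_1\le\gamma)\le2e^{\beta\gamma}\int_{\mathcal B}\|u^\xi\|_2^2\,d\nu .\tag{6}$$

Fix $\xi\in\mathcal B$ and write $u=u^\xi$. By Lemma 3, either $\bar u^2\le C(\log N)Q(u)$, or $u_x\ge\bar u/2$ for every $x$.

Consider the second case. For $y\in B_x$ we have $R_\xi(y)^{d+2}\ge2^{-d-2}R_\xi(x)^{d+2}-1$. By (1), (4) and Jensen's inequality,

$$\int_\Omega u^2e^{\beta G}\ge c\int_\Omega dx\int_{B_x}u^2e^{\beta G}\ge c\,\bar u^2\int_\Omega e^{\beta c_*(2^{-d-2}R_\xi(x)^{d+2}-1)}dx\ge cN\bar u^2e^{\beta(\gamma+1)} .$$

Since $\|u\|_2^2=N\bar u^2+\|u-\bar u\|_2^2$, in both cases

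$$\|u\|_2^2\le Ce^{-\beta(\gamma+1)}\int_\Omega u^2e^{\beta G}+CN(\log N)Q(u).$$

Substitute this into (6), and use that $P$ has mass one. ∎

Let $\delta_i$ be the distance from agent $i$ to the nearest other agent.

**Lemma 5 (Clusters).** *For $0<s\le1$, we have $P(\mathcal H,\ \delta_1\le s)\le C(\beta s+\mathcal E(g))$.*

*Proof.* Let $V_i$ be the cell of agent $i$. Handing it to the nearest other agent gives

$$G_i\le\delta_i\int_{V_i}w\,(2R_\eta+1)\qquad\text{when }\delta_i\le1.\tag{7}$$

On $\mathcal H$ these integrals sum to at most $CN$. So at most $C\beta sN$ agents have both $\delta_i\le s$ and $G_i>1/\beta$. By symmetry, this case has probability at most $C\beta s$.

For the other case, the set $\{R_\xi\le s\}$ has volume at most $Cs^dN$. By (5),

$$P(\delta_1\le s,\ G_1\le1/\beta)\le e\int\!\!\int_{\{R_\xi\le s\}}(u^\xi)^2\,dx\,d\nu\le C(s^d+\mathcal E(g)).\qquad∎$$

The next proposition is the main step.

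**Proposition 6 (Nearly Stationary Implies Nearly Optimal).** *There are constants $C_0,C_1\ge1$ such that, with*

$$\varepsilon=C_0\frac{\log\beta}{\beta},\qquad \lambda=\frac{\exp(-\beta^{C_1})}{\log N},$$

*the bound $\mathcal E(g)\le\lambda$ implies $P\bigl(\mathcal H^c\cup\{H>H^*+\varepsilon N\}\bigr)\le1/\beta$.*

*Proof.* The plan is to detect any excess loss in a bounded number of randomly chosen blocks, and then to show that $P$ is close to equilibrium on those blocks. Unnumbered constants below do not depend on $C_0$ or $C_1$.

*Step 1: a transfer inequality.* Let $\omega>0$ be a bounded weight on a product $U^k$, with $U\subset\Omega$. Let $E\subset U^k$, and put $q=\int_E\omega/\int\omega$. If $f_i$ does not depend on the $i$-th variable, then

$$\int_Ef^2\omega\le4q\int f^2\omega+6(\sup\omega)\sum_{i=1}^k\int(f-f_i)^2 .\tag{8}$$

To see this, let $\tilde f$ be the Lebesgue mean of $f$. Then

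$$\int_Ef^2\omega\le2q\tilde f^2\!\int\omega+2\int(f-\tilde f)^2\omega\le4q\int f^2\omega+6\int(f-\tilde f)^2\omega .$$

The Efron–Stein inequality $\int(f-\tilde f)^2\le\sum_i\int(f-f_i)^2$ now gives (8).

We will take $f=g$ and $f_i=g_i:=\bar u^{\eta^{(i)}}$. By (5),

$$\sum_{i=1}^N\int_{\Omega^N}(g-g_i)^2e^{-\beta H(\eta^{(i)})}\,d\eta\le CN\mathcal E(g).\tag{9}$$

Let $C_2$ be a large constant, and suppose first that $N\le\beta^{C_2}$. Apply (8) on $\Omega^N$ with $\omega=e^{-\beta H}\le1$. Since $H(\eta^{(i)})\le CN^2$, equations (3) and (9) give

$$P(H>H^*+\varepsilon N)\le4\beta^{(C-C_0)N}+CNe^{C\beta N^2}\mathcal E(g).$$

With Lemma 4, this proves the claim for large $C_0,C_1$. From now on $N>\beta^{C_2}$. We choose $C_2$, independently of $C_0$ and $C_1$, so that $N$ exceeds each of the fixed powers of $\beta$ required below.

*Step 2: regular configurations and a target.* Put $n=\lceil\beta\rceil$. Call agent $i$ *isolated* if $\delta_i>\beta^{-4}$. Call $\eta$ *regular* if $\eta\in\mathcal H$ and at most $N/n$ agents are not isolated. Lemma 5 and Markov's inequality give

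$$P(\mathcal H,\ \text{not regular})\le C\beta^{-2}+C\beta\,\mathcal E(g).\tag{10}$$

Using Lemma 2 repeatedly, thin an optimal configuration to $\lfloor(1-7/n)N\rfloor$ points. Add a $\beta$-net, which has at most $N/n$ points. Then pass to a maximal $\beta^{-1}$-separated subset $\zeta$, which we call the *target*. By (2),

$$|\zeta|\le(1-6/n)N,\qquad R_\zeta\le\beta+1,\qquad H(\zeta)\le H^*+CN/\beta .$$

*Step 3: sampling blocks.* Put $\ell=n^{d+1}$. A *block* is a half-open cube of the grid $\ell\mathbb Z^d$ that is contained in $\Omega$. Let $M$ be the number of blocks.

The unit neighborhood of the part of $\Omega$ outside all blocks has volume at most $C\ell N^{1-1/d}\le\beta^{-4d-2}N$. Hence $N/(1+1/n)\le M\ell^d\le N$. For regular $\eta$, the part outside the blocks contains at most $N/n$ isolated agents. By Cauchy–Schwarz and $d+2\ge4$, it contributes at most $CN/\beta$ to $H(\eta)$.

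Fix a regular $\eta$ with $H(\eta)>H^*+\varepsilon N$. For a block $B$, let $X_B$ count its isolated agents, let $Y_B$ count its target points, and put

$$\Delta_B=\int_Bw\,(R_\eta^2-R_\zeta^2).$$

For a uniformly random block,

$$\mathbb EX_B\ge(1-2/n)\ell^d,\qquad \mathbb EY_B\le(1-5/n)\ell^d,\qquad \mathbb E\Delta_B\ge\tfrac34\varepsilon\ell^d .$$

Each of the three variables has second moment at most $C\beta^{8d}\ell^{2d}$. For $X_B$ and $Y_B$ this follows from separation. For $\Delta_B$ it follows from $\int R_\eta^4\le CN$ and $R_\zeta\le\beta+1$.

Let $x_B$ be the center of $B$. Let $r_B$ be the least $r\in\{4d\ell\,2^j:j\ge0\}$ such that $R_\eta\le r/4$ on $B(x_B,r)\cap\Omega$. If $r_B>r$ for one of these radii, then (1) gives

$$\int_{B(x_B,2r)\cap\Omega}R_\eta^{d+2}\ge cr^{2d+2}.$$

A point lies in at most $C(r/\ell)^d$ of the balls $B(x_B,2r)$. Since $\eta\in\mathcal H$, the fraction of blocks with $r_B>r$ is at most $Cr^{-d-2}$. Summing over the radii gives $\mathbb E\,r_B^d\le C_3\ell^d$ for a constant $C_3$.

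Now draw $J=n^{8d+4}$ independent uniform blocks, and let $U$ be their union. Set

$$V=J\ell^d,\qquad L=(4C_3V)^{1/d},\qquad k_0=(1-3/n)V .$$

Both $V$ and $L$ are bounded by fixed powers of $\beta$. Call the draw *separated* if its centers are pairwise more than $4L$ apart. With probability at least $1/2$, the draw is separated and

$$\sum X_B\ge k_0,\qquad\sum Y_B\le k_0-V/n,\qquad\sum\Delta_B\ge\varepsilon V/2,\qquad\sum r_B^d\le L^d,\tag{11}$$

where the sums run over the drawn blocks. Indeed, separation fails with probability at most $CJ^2L^d/N\le1/10$. The first three inequalities fail with probability at most $C\beta^{-2}$, by Chebyshev's inequality. The last fails with probability at most $1/4$, by Markov's inequality.

*Step 4: the blocks have bounded influence.* Let $\xi$ consist of the agents outside $U$, and put

$$W=U\cup\{y\in\Omega:\operatorname{dist}(y,U)<R_\xi(y)\}.$$

For a separated draw satisfying (11), we claim that

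$$\xi\ne\varnothing,\qquad |W|\le(2L)^d,\qquad R_\xi\le3L\ \text{ on }W.\tag{12}$$

Let $B$ be a drawn block, and let $z\in\Omega$ satisfy $|z-x_B|=r_B$. Such points exist because $\operatorname{diam}\Omega>2L$. The agent nearest to $z$ is at distance between $3r_B/4$ and $5r_B/4$ from $x_B$. It therefore lies in no drawn block, and $R_\xi(z)\le r_B/4$.

A segment from a point $y\in\Omega\setminus B(x_B,r_B)$ to $B$ passes through such a point $z$, and continues for a length of at least $3r_B/4$. Hence $R_\xi(y)<\operatorname{dist}(y,B)$. It follows that $W\subset\bigcup B(x_B,r_B)$. On each of these balls, $R_\xi\le2r_B+r_B/4$. This proves (12).

Define

$$H_U(\xi)=\int_{\Omega\setminus U}w\min\{R_\xi,\operatorname{dist}(\cdot,U)\}^2+\int_UwR_\zeta^2 .$$

Then $H(\eta)\ge H_U(\xi)+\sum\Delta_B$. For a separated draw, let $E_U$ be the set of all configurations such that

- the agents outside $U$ satisfy (12),
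- at least $k_0$ agents lie in $U$, and
- $H\ge H_U(\xi)+\varepsilon V/2$.

For other draws, put $E_U=\varnothing$. We have shown that

$$P(\text{regular},\ H>H^*+\varepsilon N)\le2\,\mathbb E_U\,P(E_U).\tag{13}$$

*Step 5: the event $E_U$ is unlikely in conditional equilibrium.* Fix a separated draw, the labels of the $k\ge k_0$ agents inside $U$, and outside positions $\xi$ satisfying (12). The inside positions range over $U^k$.

The *fence* of a block is the set of points of $n^{-1}\mathbb Z^d$ on its boundary. It has at most $2d(\ell n+1)^{d-1}\le\ell^d/n$ points. Rounding the tangential coordinates of a nearest boundary point shows that, for every $y$,

$$\operatorname{dist}(y,\text{fence})^2\le\operatorname{dist}(y,\partial B)^2+d/n^2 .$$

Let $F$ consist of $\zeta\cap U$ and the fences of the drawn blocks. The second inequality of (11) depends only on the draw. We may therefore also set $E_U=\varnothing$ when it fails, without affecting (13). Thus $|F|\le k_0$.

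If $y\in B$, then either a nearest target point lies in $B$, or $R_\zeta(y)\ge\operatorname{dist}(y,\partial B)$. Applying the fence inequality on $U$ and on $W\setminus U$ gives

$$H(\xi\cup F)\le H_U(\xi)+bd\,|W|/n^2 .$$

Divide $U$ into cubes of side $\sigma=1/(n\lceil L\rceil)$, and choose $k_0$ of them whose closures cover $F$. Suppose that each chosen cube contains an agent. Compared with $\xi\cup F$, squared distances then increase by at most $CL\sigma\le C/\beta$ on $W$, and are unchanged elsewhere. Since $|W|\le CV$, we get $H\le H_U(\xi)+CV/\beta$.

These inside configurations make up a fraction at least $k_0!\,(\sigma^d/V)^{k_0}\ge\beta^{-CV}$ of $U^k$. So, for the weight $\omega=e^{-\beta H}$ on $U^k$, the relative weight of $E_U$ is

$$q\le\beta^{CV}\exp(CV-\beta\varepsilon V/2)\le\beta^{-V},$$

once $C_0$ is large.

*Step 6: transfer to $P$.* By (12), the inside agents lower $H(\xi)$ by at most $\Gamma=9bL^2(2L)^d$. For every inside label $i$ and all inside positions, it follows that

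$$\sup\omega\le e^{\beta\Gamma}e^{-\beta H(\xi)}\le e^{\beta\Gamma}e^{-\beta H(\eta^{(i)})}.$$

Apply (8), integrate over $\xi$, and sum over the sets of inside labels. This gives

$$P(E_U)\le4\beta^{-V}+6e^{\beta\Gamma}\sum_i\int\mathbf 1_{\{\eta_i\in U\}}(g-g_i)^2e^{-\beta H(\eta^{(i)})}d\eta .$$

The functions $g_i$ do not depend on $U$, and a fixed point lies in $U$ with probability at most $J/M\le2V/N$. By (9),

$$\mathbb E_U\,P(E_U)\le4\beta^{-V}+CVe^{\beta\Gamma}\mathcal E(g).$$

Combine this with (10), (13) and Lemma 4. Since $V$ and $\Gamma$ are bounded by fixed powers of $\beta$, the total is at most $1/\beta$ for large $C_1$. ∎

#### 3) From nearly stationary laws to trajectories

For NLC, Proposition 6 can be strengthened to show that no symmetric set of very small Gibbs measure can hold the process for long.

**Proposition 7 (Small Sets Are Not Traps).** *There is a constant $C_4$ such that every symmetric nonnegative $g\in W^{1,2}(\Omega^N)$ with $\pi(g>0)<\beta^{-C_4N}$ satisfies*

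$$\int|\nabla g|^2d\pi\ge c\lambda\int g^2d\pi .$$

*Proof.* Suppose the inequality fails, and normalize $g$ as before. Since $G\ge0$,

$$\mathcal E(g)\le C\int|\nabla g|^2e^{-\beta H}\le\lambda$$

when $c$ is small. So Proposition 6 applies. We show that $p$ cannot be very large on most of its mass.

*Concentration at small scales.* Put $\psi=\sqrt p$. Expanding the square of $e^{-\beta H/2}\nabla g=\nabla\psi+\frac\beta2\psi\nabla H$ gives

$$\int|\nabla g|^2e^{-\beta H}\ge\int|\nabla\psi|^2+\frac\beta2\int\nabla p\cdot\nabla H .$$

Fix $y\in\Omega$ and $\eta^{(i)}$. The gradient of $R_\eta(y)^2$ with respect to $\eta_i$ equals $2(\eta_i-y)$ on $K=\Omega\cap B(y,R_{\eta^{(i)}}(y))$, and vanishes elsewhere. The set $K$ is convex and contains $y$, so this field has nonnegative outward flux. The divergence theorem gives

$$\int_K\nabla_ip\cdot2(\eta_i-y)\,d\eta_i\ge-2d\int_Kp\,d\eta_i .$$

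Almost surely exactly one agent is nearest to $y$. Summing over $i$ and integrating against $w(y)\,dy$ gives $\int\nabla p\cdot\nabla H\ge-2dbN$. Hence $\int|\nabla\psi|^2\le C\beta N$.

Take a $\beta^{-1/2}$-partition of $\Omega$, and let $\bar p$ be the average of $p$ on each product of cells. The uniform law on a convex body of diameter $\sigma$ satisfies the logarithmic Sobolev inequality

$$\operatorname{Ent}(\psi^2)\le C\sigma^2\,\mathbb E|\nabla\psi|^2,$$

and products of such laws satisfy it with the same constant. This follows from the case of a ball, by John's theorem and the standard stability and tensorization properties [22, Ch. 5]. Therefore

$$\int p\log(p/\bar p)\le C\beta^{-1}\int|\nabla\psi|^2\le CN .$$

The negative part of $\log(p/\bar p)$ has $P$-mean at most one. So $p\le e^{CN}\bar p$ with $P$-probability at least $9/10$.

*Concentration at large scales.* Let $N_j$ be the number of agents in cell $j$. Permuting labels produces $N!/\prod_jN_j!$ distinct product cells of equal probability. Hence

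$$N^N\bar p\le(C\beta^{d/2})^N\prod_jN_j! .$$

Let $\tilde\delta_i$ be $\delta_i$ clipped to $[1/N,1]$, and put $S=\sum_i\log(1/\tilde\delta_i)$. Balls of radius $\min(\delta_i,1)/2$ about the agents are disjoint, so $\sum\tilde\delta_i^{\,d}\le C$ over the agents in any one cell. The inequality of arithmetic and geometric means gives

$$\prod_jN_j!\le\prod_jN_j^{N_j}\le C^Ne^{dS}.$$

By Lemma 5,

$$\mathbb E_P[S\,\mathbf 1_{\mathcal H}]\le N\int_0^{\log N}\min\{1,\ C\beta e^{-s}+C\lambda\}\,ds\le CN\log\beta .$$

Now use Markov's inequality and Proposition 6. With $P$-probability at least $1/2$, both $N^Np\le\beta^{CN}$ and $H\le H^*+\varepsilon N$ hold. On this event, (3) gives

$$\frac{dP}{d\pi}=pZe^{\beta H}\le\beta^{(C+C_0)N}.$$

Thus $\pi(g>0)\ge\frac12\beta^{-(C+C_0)N}$. This contradicts the hypothesis when $C_4$ is large. ∎

*Proof of Theorem 1.* Relabel the agents uniformly at random, which does not change the law of the loss. Both controllers are reversible with respect to $\pi$. Let $f_t$ be the density of the configuration at time $t$ with respect to $\pi$. It is symmetric.

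After the initial step, the Lebesgue density is at most $(Ck(\eta^0))^N/N!$. By (2), $H\le2H(\eta^0)+2bN$ on its support. With (3), this gives

$$\log\|f_0\|_\infty\le C\beta\Lambda N.\tag{14}$$

(i) In the rescaled variables, NLC is the reflected diffusion with generator $\theta\Delta-\nabla H\cdot\nabla$. The function $H$ is Lipschitz and $\Omega^N$ is convex. The process is thus the symmetric diffusion with Dirichlet form $\theta\int|\nabla f|^2d\pi$ on $W^{1,2}(\Omega^N)$ [23]. With norms in $L^2(\pi)$,

$$\frac d{dt}\|f_t\|^2=-2\theta\int|\nabla f_t|^2d\pi .$$

Put $K=2\beta^{C_4N}$ and $g=(f_t-K)_+$. Then $\pi(g>0)\le1/K$ and $\|g\|^2\ge\|f_t\|^2-2K$. Proposition 7 gives

$$\frac d{dt}\|f_t\|^2\le-c\theta\lambda\bigl(\|f_t\|^2-2K\bigr).$$

By (14), $\|f_t\|^2\le3K$ for all $t\ge C\beta^2\Lambda N/\lambda$. For such $t$, Cauchy–Schwarz and (3) give

$$\Pr\Bigl(H>H^*+C_5N\frac{\log\beta}\beta\Bigr)\le\bigl(3K\beta^{(C-C_5)N}\bigr)^{1/2}\le e^{-N}$$

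for a large constant $C_5$. Since $H^*\ge cN$, this proves (i).

(ii) In the Dirichlet form of RSC, a move from $(x,\xi)$ to $(y,\xi)$ has weight proportional to

$$\min\{e^{-\beta H(x,\xi)},e^{-\beta H(y,\xi)}\}\ge e^{-\beta H(\xi)} .$$

Put $g_t=\sqrt{f_t/Z}$. The inequality $(r-s)\log(r/s)\ge4(\sqrt r-\sqrt s)^2$ gives

$$\frac d{dt}\int f_t\log f_t\,d\pi\le-c\,\mathcal E(g_t).$$

By (14), the set of times with $\mathcal E(g_t)>\lambda$ has length at most $C\beta\Lambda N/\lambda$. At all other times, Proposition 6 bounds the probability of $H>H^*+\varepsilon N$ by $\theta$. The time average is thus at most $2\theta$ once $t\ge C\beta^2\Lambda N/\lambda$. ∎

## IV. Coverage with Heterogeneous Sensing Information

We first show that the bias of a low-fidelity map affects only the constant in the recovery time. The separation of optimal configurations used here is classical for continuous weights [24].

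**Proposition 8 (Recovery from a Biased Map).** *Every low-fidelity deployment has $\Lambda\le C$ for every admissible $\phi$. From such a start, Theorem 1 holds with $T=\exp(\theta^{-C})N\log N$.*

*Proof.* Comparing weights gives $\mathcal L_\phi(\eta^0)/\mathcal L_\phi^*\le(b/a)^2$. It remains to bound $k(\eta^0)$. We use the rescaled variables for the weight $\phi_\ell$.

Moving one agent to another location cannot lower the loss. By (4), every removal cost is therefore at least $c_*\max R_{\eta^0}^{d+2}$. Lemma 2 then gives $\max R_{\eta^0}\le C$. A volume comparison gives $\max R_{\eta^0}\ge c$, so every removal cost is at least $c$. All cells have bounded diameter, and (7) gives $\delta_i\ge c$ for all $i$. Hence $k(\eta^0)\le C$. ∎

For example, take $\theta=(\log N)^{-1/(2C)}$ with $N$ large. From a low-fidelity deployment, NLC then attains the ratio $1+o(1)$ in time $N^{1+o(1)}$, with probability tending to one.

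Next let $\phi$ follow the multi-fidelity Gaussian process model [25] used in [1], with continuous kernels and sample paths. The learning phase of DMLC reduces the maximum posterior variance below any $v>0$ using finitely many samples [1, Proposition 3]. The number of greedy samples needed does not depend on $N$. Suppose the agents complete such a phase and return to a low-fidelity deployment. They then run NLC with $\hat\phi$, the posterior mean clipped to $[a,b]$.

**Corollary 9 (Learning and Global Coverage).** *Let $0<\theta\le\theta_0$, $0<\kappa<1$ and $t\ge\exp(\theta^{-C})N\log N$. The probability that $\phi$ is admissible and*

$$\frac{\mathcal L_\phi(\eta(t))}{\mathcal L_\phi^*}>1+C\Bigl(\theta\log\frac1\theta+\kappa^{-1/2}v^{1/4}\Bigr)$$

*is at most $\kappa+e^{-N}$.*

*Proof.* We use the rescaled variables. Suppose that $\eta$ is within $sN$ of the optimum for some admissible weight, and let $r\ge1$. We claim that

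$$\int_{\{R_\eta>r\}}R_\eta^2\le C(s+r^{-d})N.\tag{15}$$

This is trivial if $r>\operatorname{diam}\Omega$. Otherwise, adding an $r/2$-net lowers the loss by at least $3a/4$ times the left side. By Lemma 2, thinning back to $N$ points costs at most $Cr^{-d}N$. The result cannot beat the optimum, which proves (15).

Assume $\phi$ is admissible. Let $\hat H$ be the rescaled loss for $\hat\phi$, and put $\alpha=\|\phi-\hat\phi\|_{L^1(\mathcal D)}\le b$. We may assume $\alpha>0$. If $\eta$ is within $sN$ of the optimum for either weight, then (15) with $r=(b/\alpha)^{1/4}$ gives

$$|H(\eta)-\hat H(\eta)|\le r^2\alpha N+C(s+r^{-d})N\le C(s+\sqrt\alpha)N.$$

Apply this to an optimum for $\phi$, with $s=0$, and to $\eta(t)$, with $s=C\theta\log(1/\theta)$. By Theorem 1 and Proposition 8, applied conditionally on the data, the second application is valid except with probability $e^{-N}$. The ratio is then at most $1+C(\theta\log(1/\theta)+\sqrt\alpha)$.

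Finally, the unclipped posterior mean has expected $L^1$ error at most $\sqrt v$, and clipping cannot increase the error when $\phi$ is admissible. By Markov's inequality, the probability that $\phi$ is admissible and $\alpha>\sqrt v/\kappa$ is at most $\kappa$. ∎

The last result shows that, in the plane, the dependence on $N$ in Proposition 8 can be improved for NLC by at most the factor $\log N$.

**Proposition 10 (Time Needed to Remove a Bias).** *Let $\phi$ and $\phi_\ell$ be admissible and not proportional almost everywhere. There is $c'>0$ such that, for all large $N$, all $0<\theta\le\theta_0$ and all $t\le c'N^{2/d}$, NLC started from a minimizer of $\mathcal L_{\phi_\ell}$ satisfies*

$$\mathbb E\,\mathcal L_\phi(\eta(t))\ge(1+c')\mathcal L^*_\phi .$$

*Proof.* We use the following theorem [26, Theorem 7.5]. If $\mathcal L_\phi/\mathcal L_\phi^*\to1$ along a sequence of configurations with $N\to\infty$, then their empirical measures converge weakly to the probability measure with density proportional to $\phi^{d/(d+2)}$.

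These limits differ for $\phi$ and $\phi_\ell$. Choose a smooth $1$-Lipschitz function $\chi$ whose integrals against them differ. In the rescaled variables, let $X=N^{-1}\sum_i\chi(h\eta_i)$, so that $|\nabla X|\le h/\sqrt N$. The initial step changes $X$ by at most $h$.

Let $I_s=\int|\nabla f_s|^2/f_s\,d\pi$. Entropy dissipation, (14) and Proposition 8 give $\theta\int_0^tI_s\,ds\le C\beta N$. Therefore

$$|\mathbb EX_t-\mathbb EX_0|=\theta\Bigl|\int_0^t\!\!\int\nabla X\cdot\nabla f_s\,d\pi\,ds\Bigr|\le\frac{\theta h}{\sqrt N}\int_0^t\sqrt{I_s}\,ds\le Ch\sqrt t .$$

If the proposition failed, there would be a sequence with $N\to\infty$, $h^2t\to0$ and expected ratio tending to one. The ratio is at least one, so it would tend to one in probability. By the cited theorem, $\mathbb EX_t$ and $\mathbb EX_0$ would then have different limits. This contradicts the last display. ∎

## V. Conclusion

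A consistent estimate of the sensory function does not by itself give a good deployment, because centroidal configurations can be far from optimal. We proved that small noise closes this gap for sensory functions bounded above and below on a convex domain. The noisy Lloyd controller reaches any fixed accuracy relative to the global optimum in time $O(N\log N)$ from a low-fidelity deployment, and in polynomial time from any start. The guarantee persists when the sensory function is learned from heterogeneous data.

The results concern NLC and RSC, and make no claim about unmodified SMLC or DMLC. The factor $\exp(\theta^{-C})$ is large, so the theorem describes scaling with team size and does not give a practical running time. It remains open to remove the logarithm in the plane, to close the gap between $N^{2/d}$ and $N\log N$ in higher dimensions, and to treat sensory functions that vanish on part of the domain.
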